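# On the Size of Branch-and-Bound Trees for the P-formulation and the Split-Fraction-Formulation of the Generalized Pooling Problem

Claude

*Autonomous unpublished manuscript*

---

## Abstract

The generalized pooling problem (GPP) can be modeled with quality variables (P-formulation and its enhanced version, P$^+$-formulation) or with split fractions (SF-formulation). Cheng and Li proved that P$^+$ is at least as strong as SF at any single node with consistent bounds. This paper compares entire spatial branch-and-bound trees, with branching on single variables.

Consider a normalized instance in which $n$ pools have variable throughput. We convert any P$^+$ or SF tree that certifies a bound under a constraint tolerance $\delta$ into an exact tree for the other formulation. Apart from bound-tightening steps, the tree grows by a factor of at most $O(\delta^{-1}\log\delta^{-1})^n$. If the ratio of maximum to minimum throughput is bounded, the factor is $O(1/\delta)^n$, and this is attained in both directions.

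Stronger relaxations do not remove the exponential difference. On certain $n$-pool instances, SF reaches any positive gap with $n+1$ leaves. On the same instances, a tree that never branches on split fractions needs $2^{\Omega(n/\log n)}$ leaves to reach an absolute gap of order $n^{-3}$. This holds even if every node uses the convex hull of each pool and a moment relaxation of degree up to a constant times $n/\log n$. The statement also holds with the two formulations exchanged. Finally, with one pool and many components, plain P-formulation can be exponentially worse than both P$^+$ and SF.

*Keywords:* Pooling problem, Spatial branch-and-bound, P formulation, Split fraction formulation, Moment relaxation

---

## Introduction

In the pooling problem [1], raw materials are blended in intermediate pools and sent to products with quality limits. The generalized pooling problem (GPP) [2] also permits flows between pools. All streams leaving a pool have the same composition, and there are two common ways to express this. P-formulation [1] gives each pool a vector of concentrations. SF-formulation [3] gives each outlet a split fraction. The problem is NP-hard [4], and both models are usually solved by spatial branch-and-bound with McCormick envelopes [5].

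Most theory for these models concerns the strength of one relaxation. Commodity-based versions of P-formulation were studied by Tawarmalani and Sahinidis [6], Alfaki and Haugland [7] and Boland et al. [8]. Lotero et al. [9] gave a commodity-based version of SF-formulation. Dey et al. [10] and Jalilian and Kocuk [11] convexified the rank-one set that describes a pool.

Cheng and Li [12] compared the two families directly. They added a redundant bilinear balance to P-formulation and proved that the result, P$^+$-formulation, is at least as strong as SF-formulation under consistent bounds. Since this applies at every node, they expected P$^+$ to have the advantage in branch-and-bound, and their experiments largely agreed. They also observed that the root gap does not decide between P and SF. On multiperiod problems, Castro [13] obtained better results with split fractions.

A node-by-node comparison cannot settle the matter, because the formulations branch on different variables and generate different nodes. Related effects are known in integer programming. A tighter relaxation can enlarge the tree of a fixed branching rule [14], auxiliary variables affect tree size [15], and branching can outperform the Sherali–Adams hierarchy [16]. To our knowledge, the smallest trees of the two pooling formulations have not been compared. We prove four results, all for branching on single variables.

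1. P$^+$ and SF can imitate each other once the pool throughputs have been subdivided. For trees that remain valid under a tolerance $\delta$, the cost is a factor $O(\delta^{-1}\log\delta^{-1})$ per pool, plus bound tightening. It is $O(1/\delta)$ per pool if throughput ratios are bounded (Theorem 1).
2. The factor $O(1/\delta)$ per pool is sharp in both directions (Theorem 2). In particular, SF can be exponentially better than P$^+$.
3. At an inverse-polynomial gap, a separation of $2^{\Omega(n/\log n)}$ holds in both directions even if the losing side uses moment relaxations of nearly linear degree at every node (Theorem 3).
4. Plain P-formulation admits no analogue of Theorem 1, even with one pool (Theorem 4).

The next section states the formulations and defines the trees. We then prove the simulation result, describe the networks used for the lower bounds, and prove the three separations. The last section concludes.

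## Formulations

We use the symbols of [12], listed in Table 1.

**Table 1: List of symbols**

| Symbol | Meaning |
|---|---|
| $s,\ b,\ d,\ c$ | source, pool, demand node, component |
| $J_b$ | outlets of pool $b$ (nonempty) |
| $\beta_s,\ \beta_d$ | unit cost and unit price |
| $\theta_{s,c};\ \theta^L_{d,c},\theta^U_{d,c}$ | source concentration; product limits |
| $\mu^L_i,\ \mu^U_i$ | limits on the flow through a source or demand node |
| $F_{ij},\ f_{ij,c}$ | total and component flow on arc $(i,j)$ |
| $F_b,\ f_{b,c}$ | total and component throughput of pool $b$ |
| $p_{b,c},\ x_{bj}$ | pool concentration, split fraction |

Instances are *normalized*: concentrations, quality limits and all flow bounds lie in $[0,1]$, and $\beta_d\ge0$. This can be arranged by choosing units and adding a common constant to all $\beta_s$ and $\beta_d$.

Every formulation minimizes the cost $\sum_{s,j}\beta_sF_{sj}-\sum_{i,d}\beta_dF_{id}$ subject to

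$$
\begin{gathered}
f_{sj,c}=\theta_{s,c}F_{sj},\qquad \sum_i f_{ib,c}=\sum_j f_{bj,c},\qquad \sum_iF_{ib}=F_b=\sum_jF_{bj},\\
\theta^L_{d,c}\sum_iF_{id}\le\sum_if_{id,c}\le\theta^U_{d,c}\sum_iF_{id},\\
\mu_s^L\le\sum_jF_{sj}\le\mu_s^U,\qquad \mu_d^L\le\sum_iF_{id}\le\mu_d^U .
\end{gathered}\tag{L}
$$

P-formulation adds

$$f_{bj,c}=F_{bj}\,p_{b,c}.\tag{P-1}$$

P$^+$-formulation contains (L), (P-1) and

$$f_{b,c}=\sum_jf_{bj,c},\qquad f_{b,c}=F_b\,p_{b,c}.\tag{P-2}$$

Let $p^L_c=\min_s\theta_{s,c}$ and $p^U_c=\max_s\theta_{s,c}$. SF-formulation contains (L) and

$$f_{bj,c}=x_{bj}f_{b,c},\tag{SF-1}$$

$$F_{bj}=x_{bj}F_b,\tag{SF-2}$$

$$f_{b,c}=\sum_jf_{bj,c},\qquad\sum_jx_{bj}=1,\tag{SF-3}$$

$$p^L_cF_b\le f_{b,c}\le p^U_cF_b.\tag{SF-4}$$

Eq. (SF-4) does not appear in [12]. It gives SF the concentration range that P-formulation already imposes. It follows from the other linear constraints when there are no pool-to-pool arcs, as in all our lower-bound instances.

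The *root box* consists of the given bounds $[F^L_{ij},F^U_{ij}]$ and $[F^L_b,F^U_b]$, together with

$$p_{b,c}\in[p^L_c,p^U_c],\qquad f_{b,c}\in[F^L_bp^L_c,\,F^U_bp^U_c],\qquad x_{bj},\,f_{ij,c}\in[0,1].$$

Underlines and overlines denote the bounds at a node. There, an equation $w=yz$ is replaced by the four McCormick inequalities

$$
\begin{aligned}
w-yz&\ge-\min\{(y-\underline y)(z-\underline z),\ (\overline y-y)(\overline z-z)\},\\
w-yz&\le\min\{(\overline y-y)(z-\underline z),\ (y-\underline y)(\overline z-z)\}.
\end{aligned}\tag{M-1}
$$

Wider bounds give weaker inequalities. Since all variables are nonnegative, (M-1) implies

$$\underline y\,z\le w\le\overline y\,z,\qquad y\,\underline z\le w\le y\,\overline z.\tag{M-2}$$

The *$\delta$-relaxation* at a box is the set of points of the box that violate no linear constraint and no McCormick inequality by more than $\delta$. The case $\delta=0$ is the usual relaxation.

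A *tree* starts at the root box. Each internal node partitions the interval of one variable into two intervals, whose ends may be open or closed. Any variable and any branching point may be chosen. The tree *certifies $V$* if no leaf relaxation contains a point of cost less than $V$. Optimization-based bound tightening is included, as a branching in which one child is a leaf.

We write $N_{\mathrm P}(V,\delta)$, $N_{\mathrm P^+}(V,\delta)$ and $N_{\mathrm{SF}}(V,\delta)$ for the least number of leaves in a tree that certifies $V$ with $\delta$-relaxations. Clearly $N_{\mathrm P^+}\le N_{\mathrm P}$. All constants in $O(\cdot)$ are absolute.

## Strength of the Formulations over the Whole Tree

If a throughput $F_b=a>0$ is fixed, then $x_{bj}=F_{bj}/a$ and $f_{b,c}=ap_{b,c}$. Hence (P-1) and (SF-1) are rescalings of each other. The first theorem extends this observation to variable throughputs.

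Let $n$ be the number of pools with $F^L_b<F^U_b$. Let $R\in[1,\infty]$ be an upper bound on their ratios $F^U_b/F^L_b$. Let $\nu$ be the number of variables $x_{bj}$ and $f_{b,c}$. For $0<\delta\le1$ put

$$\kappa=2+\frac3\delta\,\ln\min\Big\{R,\frac3\delta\Big\}.$$

**Theorem 1.** *For every normalized GPP instance, every $V$ and every $0<\delta\le1$,*

$$\text{(a)}\ \ N_{\mathrm P^+}(V,0)\le\kappa^n\,N_{\mathrm{SF}}(V,\delta),\qquad\quad\text{(b)}\ \ N_{\mathrm{SF}}(V,0)\le\kappa^n\big(N_{\mathrm P^+}(V,\delta)+2\nu\big).$$

*Proof.* Put $\eta=\delta/3$. A geometric subdivision partitions each $[F^L_b,F^U_b]$ into at most $\kappa$ intervals, called *slabs*, of two kinds. An *idle* slab is contained in $[0,\eta]$. A *regular* slab has endpoints $0<a_0\le a$ with $a_0\ge(1-\eta)a$. A fixed throughput needs only one slab.

Both parts copy a given tree as follows. Each old branching variable is expressed as a nondecreasing, possibly constant, function of one new variable. A branching is replaced by its preimage. If one preimage is empty, we pass directly to the other child. This creates no extra leaves and maps each new leaf box into an old one.

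It then suffices to map each point of a new leaf relaxation into the old leaf's $\delta$-relaxation without increasing the cost. Hats denote images, and variables not mentioned are unchanged.

**(a)** Follow the SF tree from its root. When a path first branches on some $x_{bj}$ or $f_{b,c}$, call pool $b$ *touched* and first split $F_b$ into slabs. From then on use

$$
\begin{aligned}
&\hat x_{bj}=\min\{F_{bj}/a,1\},&&\hat f_{b,c}=ap_{b,c}&&\text{in a regular slab},\\
&\hat x_{bj}=1/|J_b|,&&\hat f_{b,c}=f_{b,c}&&\text{in an idle slab}.
\end{aligned}
$$

These values lie in the root intervals. Each old leaf gives at most $\kappa^n$ new leaves. Take a point in the P$^+$ relaxation of a new leaf. The constraints (L) and the cost are unaffected, so it remains to check each pool.

*Untouched pool.* Put $\hat x_{bj}=F_{bj}/F_b$, or $1/|J_b|$ if $F_b=0$. Then (SF-2) and (SF-3) hold exactly, and (SF-4) follows from (M-2). The variables $x_{bj}$ and $f_{b,c}$ still have their root bounds, and (M-2) gives

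$$F^L_bp^L_c\,\hat x_{bj}\le f_{bj,c}\le F^U_bp^U_c\,\hat x_{bj}.$$

These are two of the McCormick inequalities for (SF-1). Summing them over the other outlets gives the remaining two. This case is the argument of [12, Proposition 3].

*Idle slab.* Eqs. (SF-3) and (SF-4) hold. Both sides of (SF-1) and (SF-2) lie in $[0,\eta]$, so (M-1) holds within $\eta$.

*Regular slab.* Here $\hat x_{bj}=F_{bj}/a$, because $F_{bj}\le F_b\le a$. The slab bounds and (M-2), applied to (P-2), give

$$1-\eta\le F_b/a\le1,\qquad0\le\hat f_{b,c}-f_{b,c}\le\eta.\tag{1}$$

Hence (SF-2), (SF-3) and (SF-4) hold within $\eta$.

For (SF-1), note that $\hat x_{bj}\hat f_{b,c}=F_{bj}p_{b,c}$. The distances from $\hat f_{b,c}$ to its bounds are at least $a$ times those of $p_{b,c}$. The distances from $\hat x_{bj}$ to its bounds are at least $1/a$ times those of $F_{bj}$, except possibly at the upper bound when $\overline x_{bj}=1$. Thus (M-1) carries over, except that in this last case we must check

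$$\underline f_{b,c}(1-\hat x_{bj})-\delta\le\hat f_{b,c}-f_{bj,c}\le\overline f_{b,c}(1-\hat x_{bj})+\delta.\tag{2}$$

Here the bounds are those of the SF leaf, so $\underline f_{b,c}\le a\underline p_{b,c}$ and $\overline f_{b,c}\ge a\overline p_{b,c}$. Summing (M-2) for (P-1) over the outlets other than $j$ gives

$$\underline f_{b,c}(F_b/a-\hat x_{bj})\le f_{b,c}-f_{bj,c}\le\overline f_{b,c}(F_b/a-\hat x_{bj}).$$

Together with (1), this proves (2).

**(b)** Split all throughputs into slabs, which gives at most $\kappa^n$ cells. In a regular slab, the SF relaxation implies

$$a_0x_{bj}\le F_{bj}\le ax_{bj}.\tag{3}$$

By (3) and (SF-4), we may tighten the bounds of these pools to

$$F^L_{bj}/a\le x_{bj}\le F^U_{bj}/a_0,\qquad a_0p^L_c\le f_{b,c}\le ap^U_c.\tag{4}$$

This adds at most $2\nu$ infeasible leaves per cell. Now copy the P$^+$ tree in each cell, using

$$\hat F_{bj}=\min\{ax_{bj},F^U_{bj}\},\qquad\hat p_{b,c}=\max\{f_{b,c}/a,\,p^L_c\}$$

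in a regular slab, and $\hat F_{bj}=F_{bj}$, $\hat p_{b,c}=p^L_c$ in an idle slab. By (4), these values lie in the root intervals.

Take a point in the SF relaxation of a new leaf. Eq. (3) gives $F_{bj}\le\hat F_{bj}\le(1+2\eta)F_{bj}$. The flow through each node is at most $1$, so the linear constraints hold within $2\eta$. The cost does not increase, because $\beta_d\ge0$ and the source flows are unchanged.

In an idle slab, both sides of each bilinear equation lie in $[0,\eta]$. In a regular slab, put $y=ax_{bj}$ and $z=f_{b,c}/a$. Throughout the intervals (4), both lie in $[0,1]$, and

$$y-\eta\le\hat F_{bj}\le y,\qquad z\le\hat p_{b,c}\le z+\eta.\tag{5}$$

Consequently $f_{b,c}-F_b\hat p_{b,c}=z(a-F_b)-F_b(\hat p_{b,c}-z)$ has absolute value at most $\eta$. This settles (P-2).

The triple $(y,z,f_{bj,c})$ satisfies (M-1) for the rescaled SF bounds. When expanded, each inequality compares $f_{bj,c}$ with $y^*z+yz^*-y^*z^*$, where $y^*,z^*$ are bounds. Replace $y,z,y^*,z^*$ by their images. By (5), each of the three products changes by at most $\eta$. The bounds of the P$^+$ leaf are at least as wide as these images. Hence its inequalities for (P-1) hold within $3\eta=\delta$. $\square$

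Theorem 1 locates the difference between P$^+$ and SF in the variable throughputs. The factor $\kappa^n$ does not depend on the numbers of sources, products or components. For bounded $R$ it is $O(1/\delta)^n$. In part (a), the proof charges only for pools touched on the path to a leaf. In particular, an SF tree that branches only on arc flows and total throughputs is copied at no cost.

## Networks for the Lower Bounds

Consider a pool with two pure feeds $c\in\{0,1\}$ and two outlets $j\in\{0,1\}$. Its state is the matrix $W^b=(w_{cj})$ with $w_{cj}=f_{bj,c}$. The row sums are $f_{b,c}$, the column sums are $F_{bj}$, and the total is $F_b$. For $F_b>0$, the pool equations say that $W^b$ has rank one:

$$w_{cj}=F_b\,p_{b,c}\,x_{bj}.$$

Transposition therefore exchanges concentrations with split fractions.

A *matrix program* has $n$ nonnegative rank-one $2\times2$ matrices as variables, each with total in a prescribed closed subinterval of $(0,\frac12]$. It minimizes a linear objective subject to homogeneous linear inequalities. We require that:

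- all coefficients are $0$ or $\pm1$;
- each inequality has at most eight terms;
- each entry occurs at most four times in the objective and the inequalities together.

**Lemma 1.** *Every matrix program is realized by a normalized instance with $n$ pools, two components, $O(n)$ arcs, no pool-to-pool arcs, and costs and prices in $\{0,4,8\}$, in the following sense.*

*(i) Any nonnegative matrices with the prescribed totals, of any rank, extend to values of all flow variables. Each flow variable is a row sum, a column sum, a total, or an affine function of one entry. The cost equals the objective. Each inequality of the program corresponds to one quality constraint, whose slack is $1/8$ of the slack of that inequality. All other constraints in (L) and all flow bounds hold.*

*(ii) A point of the root box that satisfies (L) within $\delta$ has arc flows and totals $F_b$ within $O(\delta)$ of these expressions. It satisfies the inequalities of the program within $O(\delta)$, and its cost is within $O(n\delta)$ of the objective.*

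*Proof.* Unspecified flow bounds and quality limits are $[0,1]$. Feed each pool from two pure sources of its own. A *tap* is an arc leaving a source whose destination is still to be chosen. We use two devices.

A *meter* receives a stream with component flows $y_0,y_1\le\frac12$. It is a demand node that requires total flow $1$ and composition $(\frac12,\frac12)$. It is also fed by two new pure sources, each with supply exactly $\frac12$ and one tap. Source $c$ must send $\frac12-y_c$ to the meter, so its tap carries $y_c$. The meter also forces the total flow of the stream to equal $y_0+y_1$.

A *relay* receives a tap with flow $y\le\frac12$. It is a demand node that requires total flow $\frac12$. It is also fed by one new source of any chosen composition, with supply exactly $\frac12$ and one tap. This tap carries $y$.

Send each pool outlet to a meter. This gives a tap for each entry $w$. A relay to composition $(\frac12,\frac12)$, followed by a meter, turns one tap into two taps of half the flow. Two rounds give four taps of flow $w/4$.

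For each inequality, create a demand node that requires concentration at least $\frac12$ of component $1$. For each term, send it a tap, relayed to pure component $1$ if the coefficient is $+1$ and to pure component $0$ if it is $-1$. This node receives total flow at most $1$, and its quality constraint has the stated slack.

For an objective term with coefficient $\pm1$, send a tap to a new demand node with price $\mp4$. Send unused taps to new unconstrained demand nodes. Give all other nodes cost or price $0$. Finally, add $4$ to every cost and price. By the pool balances, this leaves the cost unchanged, or changes it by $O(n\delta)$ under tolerance $\delta$.

This proves (i). Each flow is determined from the entries by a bounded number of balances, which proves (ii). $\square$

The *transposed instance* is obtained by applying Lemma 1 to the program with every matrix transposed. For a matrix $W$ write

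$$r_c=w_{c0}+w_{c1},\qquad v_c=w_{c1}-w_{c0},\qquad u=v_0+v_1.$$

Thus $u$ is the difference between the two outflows. If $W$ has rank one, then $v_c=p_cu$. In the transposed instance, $r_c$, $v_c$ and $u$ refer to the transpose of the pool's matrix.

**Lemma 2.** *Let $0\le\eta<\frac12$, and branch on $x_{b1}$ at $\frac12-\eta$ in SF-formulation. The $\delta$-relaxations of the upper child and its descendants imply $v_c\ge-2\eta r_c-O(\delta)$. That of the lower child implies $u\le-2\eta F^L_b+O(\delta)$. The same holds for P-formulation on the transposed instance, with branching on $p_{b,1}$.*

*Proof.* In the upper child, (M-2) gives $w_{c1}\ge(\frac12-\eta)r_c-O(\delta)$, and $v_c=2w_{c1}-r_c$. In the lower child the reverse inequality holds within $O(\delta)$. Sum it over $c$ and use $r_0+r_1\ge F^L_b-O(\delta)$. For the transposed instance, use (P-1) in place of (SF-1), together with Lemma 1(ii). $\square$

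The lower bounds allow much stronger relaxations than (M-1). The *joint model* has all variables and constraints of P$^+$ and SF, together with $p_{b,0}+p_{b,1}=1$. A *quality tree* is a tree for this model that never branches on $x$. A *split tree* never branches on $p$. For a box $Z$ we define two relaxations.

- $\mathcal H(Z)$ consists of the points of $Z$ that satisfy the linear constraints and the following condition: the variables of each pool lie in the convex hull of that pool's rank-one states within $Z$.
- $\mathcal M_m(Z)$ consists of the points of $Z$ that are the first moments of a linear functional $E$ on polynomials of degree at most $m$, with $E(1)=1$. Within this degree, $E$ must vanish on multiples of the equality constraints. It must also be nonnegative on every product of a square with any number of slacks of inequalities and bounds.

The second relaxation includes the constraints of the reformulation-linearization technique [17] and of Lasserre's hierarchy [18] up to degree $m$. The first implies (M-1). Lower bounds for quality trees therefore apply to P and P$^+$, and lower bounds for split trees apply to SF. Since the pool feeds are pure, the source proportions and commodity flows of [6, 7, 9] coincide with the variables already present.

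## Tightness of the Comparison

**Theorem 2.** *There is an absolute constant $K$ such that, for every $n\ge1$, some instance as in Lemma 1 has $n$ pools, $R=2$, optimal value $0$, and the following properties.*

*(a) $N_{\mathrm{SF}}(-Kn\delta,\delta)\le n+1$ for all $0<\delta\le1/K$.*

*(b) For every $\varepsilon>0$, a quality tree that certifies $-\varepsilon n$ with relaxation $\mathcal H$ has at least $(288\varepsilon)^{-n}$ leaves.*

*On the transposed instance, (a) holds for P-formulation and (b) holds for split trees.*

*Proof.* Use the matrix program

$$\min\ \sum_bv^b_1\qquad\text{s.t.}\quad u^b=0,\quad\tfrac14\le F_b\le\tfrac12\qquad(b=1,\dots,n).$$

Since $v_1=p_1u$, every feasible point has cost $0$.

**(a)** Branch on each $x_{b1}$ in turn at $\frac12-\eta$, where $\eta$ is a sufficiently large constant multiple of $\delta$. By Lemmas 1 and 2, every lower child is infeasible. In the remaining leaf the cost is at least $-O(n\delta)$.

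**(b)** At a feasible point, both columns of $W^b$ equal $t(1-p,\,p)^{\mathsf T}$. Parametrize this state by $(y,p)\in[4,8]\times[0,1]$, where $y=1/t$. The feasible set then has volume $4^n$.

Every variable is an affine function of one of $p$, $1/y$, $p/y$ and $(1-p)/y$, for a single pool. A bound on such a variable is a linear inequality in $(y,p)$. Hence a leaf box $Z$ meets the feasible set in a product $\prod_b\Omega_b$ of planar convex sets.

Suppose that this product has positive volume, and fix $b$. Let $\omega$ be the length of the projection of $\Omega_b$ on the $p$-axis. Let $\Lambda$ be the supremum of the lengths of its sections at fixed $p$. Then $\operatorname{area}\Omega_b\le\omega\Lambda$.

Choose a level whose section is longer than $2\Lambda/3$. Average it with each of two levels of the projection that are at least $2\omega/3$ apart. By convexity, we obtain levels $p<p'$ with $p'-p\ge\omega/3$ whose sections are both longer than $\Lambda/3$. Since $|dt/dy|\ge1/64$, each of these sections contains two states whose values of $t$ differ by $\Delta=\Lambda/192$.

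At level $p$, form a matrix with column $0$ from the smaller state and column $1$ from the larger. At level $p'$, make the opposite choice. Both matrices have rank one, and both give states in $Z$:

- their entries, column sums and concentrations occur in states of $\Omega_b$;
- their row sums and totals are averages of values that occur there;
- the intervals of $x$ are still $[0,1]$.

The two matrices have $(u,v_1)=(\Delta,p\Delta)$ and $(-\Delta,-p'\Delta)$. Their average satisfies $u=0$ and

$$v_1=-\frac{\Delta(p'-p)}2\le-\frac{\operatorname{area}\Omega_b}{1152}.$$

Doing this at every pool gives, by Lemma 1(i), a point of $\mathcal H(Z)$. Its cost must be at least $-\varepsilon n$, so $\sum_b\operatorname{area}\Omega_b\le1152\,\varepsilon n$. By the inequality of arithmetic and geometric means, the leaf covers volume at most $(1152\,\varepsilon)^n$. The leaves cover volume $4^n$, which proves (b).

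Exchanging rows with columns, and $p$ with $x$, proves the last statement. $\square$

With $\varepsilon=K\delta$, both parts of Theorem 1 are sharp for bounded $R$, up to the constant in the base $O(1/\delta)$. For a small fixed $\delta$, SF needs at most $n+1$ leaves while P$^+$ needs at least $2^n$. Thus dominance at every node with consistent bounds does not give dominance in tree size.

## Strength of the Formulations with Stronger Relaxations

The instance of Theorem 2 consists of independent parts, and multiplying $u=0$ by $p_{b,1}$ closes its gap. One might therefore expect a sufficiently strong relaxation to make the choice of formulation unimportant. The next theorem shows that even nearly linear degree does not suffice.

**Theorem 3.** *There is an absolute constant $K$ such that, for every $m\ge2$, some instance as in Lemma 1 has $n$ pools with $2m\le n=O(m\log m)$, optimal value $0$, and the following properties.*

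*(a) $N_{\mathrm{SF}}(-Kn^2\delta,\delta)\le n+1$ for all $0<\delta\le1/(Kn)$.*

*(b) Every quality tree that certifies $-1/(100n^3)$ with relaxation $\mathcal H\cap\mathcal M_m$ has more than $2^{m/2}$ leaves.*

*On the transposed instance, (a) holds for P-formulation and (b) holds for split trees.*

We use two classical results.

- *Erdős, Graham and Szemerédi [19].* For every $m\ge2$ there is an acyclic digraph with $O(m)$ vertices and $O(m\log m)$ arcs in which a directed path on $m$ vertices survives the deletion of any set of at most $m$ vertices.
- *Markov's inequality.* On an interval of length $\ell$, a polynomial $q$ of degree at most $m$ satisfies $\max|q'|\le(2m^2/\ell)\max|q|$.

The proof also borrows three ideas. Propagating implications through an acyclic graph is familiar from pebbling formulas [20]. The fact that parity needs full degree goes back to Minsky and Papert [21]. Stengle [22] used approximation theory to bound the degree of positivity certificates. The following lemma is a standard adversary argument for decision trees.

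**Lemma 3.** *Let a family of points in the root box be indexed by independent parameters, and let each variable depend on at most $e$ of them. In a tree with $N$ leaves, one can fix at most $e\log_2N$ parameters so that all remaining points lie in one leaf box.*

*Proof.* Descend from the root. If all remaining points lie in one child, go there. Otherwise go to a child that has at most half of the current leaves. Choose a remaining point in that child, and fix the parameters of the branching variable at their values for this point. The second case occurs at most $\log_2N$ times. $\square$

*Proof of Theorem 3.*

**The instance.** Take the digraph above, and give each vertex $i$ two *wires*, $(i,0)$ and $(i,1)$. We list *switches*, each joining two wires. Go through the vertices in topological order. For vertex $i$, first list its *vertex switch*, which joins $(i,0)$ and $(i,1)$. Then, for every arc $(i,i')$ and each $\ell\in\{0,1\}$, list an *arc switch* joining $(i,\ell)$ and $(i',\ell)$. There are $k$ switches, with $m\le k=O(m\log m)$.

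A switch has one pool on each of its wires, so $n=2k$. All throughputs lie in $[F^L,F^U]=[\frac12-\frac1n,\frac12]$. Mark the second pool of a switch by a prime. The *outputs* of the switch are

$$v_0+v_1'\ \text{ on the first wire},\qquad v_0'+v_1\ \text{ on the second wire}.$$

The *input* of a pool is the output of the preceding switch on its wire, or $0$ if there is none. The constraints are

$$r_c=r_c'\ \ (c=0,1)\ \text{ at each switch},\qquad u\ge\text{input}\ \text{ at each pool}.\tag{6}$$

The objective is the sum, over all vertices $i$, of the last output on wire $(i,1)$.

Each entry occurs in its pool's input inequality, in two inequalities expressing $r_c=r_c'$, and in one output. Hence this is a matrix program. Since $v_c=p_cu$, induction along the list shows that all $u$ and all outputs are nonnegative at a feasible point. Identical pools with even splits give cost $0$, so the optimal value is $0$.

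**Proof of (a).** Put $\eta_0=0$ and $\eta_l=(\eta_{l-1}+K_1\delta)/(1-1/k)$, where $K_1$ is a large absolute constant. Then $\eta_l\le4kK_1\delta<\frac12$ for $l\le k$, provided $K$ is large enough. For $l=1,\dots,k$, branch on $x_{b1}$ at $\frac12-\eta_l$ in both pools of switch $l$, always continuing in the upper child.

By Lemma 2, the first output of switch $l$ is then at least $-2\eta_l(r_0+r_1')-O(\delta)$. Eq. (6) gives $r_0+r_1'\le\frac12+O(\delta)$. The second output is treated in the same way, so both are at least $-\eta_l-O(\delta)$.

When switch $l$ is processed, its inputs are therefore at least $-\eta_{l-1}-O(\delta)$. In a lower child, Lemma 2 gives

$$u\le-\eta_l(1-1/k)+O(\delta)=-\eta_{l-1}-K_1\delta+O(\delta).$$

The constants in $O(\delta)$ do not depend on $K_1$. For large $K_1$, this child is infeasible by (6). In the one remaining leaf, the cost is at least $-O(n^2\delta)$.

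**Proof of (b).** Consider a quality tree with at most $2^{m/2}$ leaves. We find a leaf whose relaxation contains a point of cost below $-1/(100n^3)$.

*Step 1: a leaf with a long free path.* Give each switch one parameter $(F,\pi)\in[F^L,F^U]\times\{0,1\}$. Let both of its pools contain pure component $\pi$, have throughput $F$, and split evenly. This *base family* is feasible, and each variable depends on at most one parameter.

By Lemma 3, after fixing at most $m/2$ switches, the remaining family lies in one leaf box $Z$. Delete the at most $m$ vertices whose wires meet a fixed switch. A path $i_1\to\dots\to i_m$ survives, and every switch on its wires is free.

*Step 2: points that violate only one constraint.* A switch containing pure component $0$ has outputs $(u,u')$. With pure component $1$, it has outputs $(u',u)$.

For $\pi\in\{0,1\}^m$, give component $\pi_l$ to the vertex switch of $i_l$. Give component $1$ to the arc switches of the path, and component $0$ to all other free switches. Set every free throughput to $F^*=\frac12-\rho$, where $\rho=1/(2n)$.

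For $\sigma\in[-\rho,\rho]$, put $u=\sigma$ in the pool on wire $(i_1,0)$ of the vertex switch of $i_1$. In every other pool, set $u$ equal to its input. The column sums of a free pool are then $(F^*\mp u)/2$.

The value $\sigma$ travels along the path and changes wire within $i_l$ exactly when $\pi_l=1$. All other pools, including those of fixed switches, have $u=0$. Call the resulting point $z(\sigma,\pi)$. It has the following properties.

1. It lies in $Z$. Indeed $F^*\pm u\in[F^L,F^U]$, so each variable other than $x$ has a value that it also takes in the remaining base family. The intervals of $x$ are $[0,1]$.
2. It satisfies all constraints of the joint model except possibly one, whose slack is $\sigma/8$.
3. Its cost is $\sigma\chi(\pi)$, where $\chi(\pi)\in\{0,1\}$ is the parity of $\sum_l\pi_l$.
4. For fixed $\pi$, every variable is affine in $\sigma$. At $\sigma=0$, every variable depends on at most one bit of $\pi$.

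*Step 3: low-degree multipliers fail.* Let $\mathcal G$ be the convex cone of functions $g(\sigma,\pi)$ that are nonnegative on $[-\rho,\rho]\times\{0,1\}^m$ and are polynomials of degree at most $m-1$ in the coordinates of $z(\sigma,\pi)$. Put $\tau=1/(12m^2)$ and $\gamma=\rho\tau/5$. We claim that

$$\min_{\sigma,\pi}\ \sigma\big(\chi(\pi)-g(\sigma,\pi)\big)<-\gamma\qquad\text{for every }g\in\mathcal G.\tag{7}$$

By property 4, $g(0,\pi)$ has degree less than $m$ in $\pi$. Hence $(-1)^{\chi(\pi)}g(0,\pi)$ has average $0$ over the cube. The average of $(-1)^{\chi(\pi)}\chi(\pi)$ is $-\frac12$. Therefore some $\pi$ satisfies $|\chi(\pi)-g(0,\pi)|\ge\frac12$.

Fix this $\pi$ and put $q(t)=\chi(\pi)-g(\rho t,\pi)$. This polynomial has degree less than $m$, satisfies $q\le1$ on $[-1,1]$, and has $|q(0)|\ge\frac12$.

Suppose that (7) fails. Then $tq(t)\ge-\tau/5$ on $[-1,1]$, and so

$$|q|\le1\ \text{ on }[\tau,1],\qquad q(\tau)\ge-\tfrac15,\qquad q(-\tau)\le\tfrac15.$$

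Let $H$ be the maximum of $|q|$ on $[-\tau,1]$. Markov's inequality gives $|q'|\le2m^2H$ there. Each point of this interval is within $2\tau$ of $[\tau,1]$, so $H\le1+4\tau m^2H=1+H/3$.

Thus $H\le\frac32$ and $|q(0)-q(\pm\tau)|\le3m^2\tau=\frac14$. It follows that $|q(0)|\le\frac15+\frac14<\frac12$. This contradiction proves (7).

*Step 4: a point of the relaxation.* Probability measures $\mu$ on $[-\rho,\rho]\times\{0,1\}^m$ form a convex set that is compact in the weak topology. The expression $E_\mu[\sigma(\chi-g)]$ is continuous and affine in each of $\mu$ and $g$. By (7) and the minimax theorem [23], some $\mu$ satisfies

$$E_\mu[\sigma\chi]-E_\mu[\sigma g]\le-\gamma\qquad\text{for all }g\in\mathcal G.$$

Taking $g=0$ gives $E_\mu[\sigma\chi]\le-\gamma$. Taking large multiples of $g$ gives $E_\mu[\sigma g]\ge0$ for all $g\in\mathcal G$.

Define $E$ by evaluating a polynomial at $z(\sigma,\pi)$ and integrating against $\mu$. It vanishes on multiples of the equality constraints. Consider a product of a square and slacks, of degree at most $m$. If the exceptional slack occurs an even number of times, the product is nonnegative on the whole family. If it occurs an odd number of times, the product equals $\sigma g$ for some $g\in\mathcal G$. In both cases $E$ is nonnegative on it.

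The mean of $z(\sigma,\pi)$ therefore lies in $\mathcal M_m(Z)$. It also lies in $\mathcal H(Z)$, because every pool of every $z(\sigma,\pi)$ is in a rank-one state within $Z$. Since $m\le n/2$, its cost is at most

$$-\gamma=-\frac1{120\,nm^2}\le-\frac1{30\,n^3}.$$

The tree does not certify $-1/(100n^3)$, which proves (b).

Exchanging rows with columns, and $p$ with $x$, proves the statement for the transposed instance. $\square$

The tree in part (a) is a single pass of bound tightening with linear relaxations. It certifies the bound in part (b) under a tolerance of order $n^{-5}$, so it does not rely on exponentially precise arithmetic. In part (b), the relaxation contains every equation of the winning formulation. The only operation withheld is changing the bounds of the split fractions or, in the transposed instance, of the concentrations.

## Strength of the P-formulation at a Single Pool

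Theorem 1 uses the redundant balance (P-2). We finally show that it cannot be omitted.

**Theorem 4.** *For every $m\ge1$ there is a normalized instance with one pool of fixed throughput, $m$ components, $O(m)$ arcs and optimal value $1$, such that*

$$N_{\mathrm P^+}(1,0)=1,\qquad N_{\mathrm{SF}}(1,0)\le3,\qquad N_{\mathrm P}(V,0)>2^{m/4}\ \text{ for every }V>\tfrac78.$$

*Proof.* The pool has $F_b=1$. For each component $c$, it is fed by a source $s_c$ of pure component $c$ at cost $1$, and by a source $s_c'$ that contains no tracked component.

Outlet $0$ has fixed flow $\frac12$. It leads to a demand node that requires total flow $1$ and concentration exactly $1/(2m)$ of each component. For each $c$, this node is also fed by a source $t_c$ of pure component $c$ at cost $2$, and by a source $t_c'$ that contains no tracked component.

The pool has $2m$ further outlets $j,j'$ for $j=1,\dots,m$, which lead to unconstrained demand nodes. All other costs and prices are $0$, and all other flow bounds are $[0,1]$.

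By (L), the cost equals

$$1+\sum_c\big(F_{s_cb}-2f_{b0,c}\big).\tag{8}$$

Every feasible point thus has cost $1$. Since $F_b$ and $F_{b0}$ are fixed, the root relaxation of P$^+$ gives $F_{s_cb}=f_{b,c}=p_{b,c}=2f_{b0,c}$. Hence it certifies $1$. The relaxation of (SF-2) forces $x_{b0}=\frac12$. Two tightening steps fix this variable, after which (SF-1) gives $F_{s_cb}=2f_{b0,c}$.

For P-formulation, use independent parameters $p_c\in[0,1/m]$ and $\phi_j\in[0,1/(2m)]$. Set $p_{b,c}=p_c$ and

$$
\begin{aligned}
F_{s_cb}&=p_c,&F_{s_c'b}&=\tfrac1m-p_c,\\
F_{t_c0}&=\tfrac1{2m}-\tfrac{p_c}2,&F_{t_c'0}&=\tfrac{p_c}2,\\
F_{bj}&=\phi_j,&F_{bj'}&=\tfrac1{2m}-\phi_j.
\end{aligned}
$$

These points are feasible, and each variable depends on at most two parameters.

Suppose that a tree has at most $2^{m/4}$ leaves. By Lemma 3, one leaf contains a subfamily with at most $m/2$ fixed parameters. Let $a$ of the $p_c$ and $a'$ of the $\phi_j$ be free. Then $a+a'\ge3m/2$, and so $aa'\ge m(a+a')-m^2\ge m^2/2$.

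Put each free parameter at the midpoint of its range. For free $j$ and free $c$, lower both $f_{bj,c}$ and $f_{bj',c}$ from $1/(8m^2)$ to $0$. The McCormick inequalities still hold, because $(\frac1{4m},\frac1{2m},0)$ is the midpoint of the exact triples $(0,\frac1m,0)$ and $(\frac1{2m},0,0)$, both of which lie in the leaf box.

For each free $c$, restore the component balance by moving flow $a'/(4m^2)\le1/(4m)$ from $s_c$ to $s_c'$. Every variable stays within its range over the subfamily, so the new point lies in the leaf relaxation. By (8), its cost is $1-aa'/(4m^2)\le\frac78$. $\square$

## Concluding Remarks

Measured by their smallest trees, neither P$^+$-formulation nor SF-formulation dominates the other. For trees that are valid under tolerance $\delta$, and for bounded throughput ratios, the worst-case cost of changing formulation is $\Theta(1/\delta)$ per variable-throughput pool, in either direction (Theorems 1 and 2). At an inverse-polynomial gap, pool convex hulls and moment relaxations of nearly linear degree cannot replace the missing branching variables (Theorem 3). The redundant balance of Cheng and Li can save exponentially many nodes at a single pool (Theorem 4).

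The constructions suggest when each formulation has the advantage. SF wins when the constraints bound flow ratios while the throughputs remain free. P$^+$ wins when they bound compositions in the same way. A model that carries both kinds of variables, in the spirit of the combined formulation of [4], inherits the trees of both, provided the solver may branch on both kinds.

The lower bounds use constructed instances with many optimal solutions. They do not cover branching on general linear forms, and they make no prediction for a particular branching rule or benchmark set. We do not know whether the logarithm in $\kappa$ is necessary when a pool may be empty, or whether the factor $\log m$ in Theorem 3 can be removed.
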